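\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Minimal penalties for time series model selection\\ with non-smooth and discontinuous contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study model selection for a stationary ergodic time series by a penalized contrast that need not be differentiable, or even continuous, in the parameter. The local behaviour of the contrast determines an exponent $\gamma\in(0,1]$ and a constant $c^*$. When $c^*>0$, weak consistency holds if and only if the penalty per parameter is of larger order than $n^{1-\gamma}$, and the threshold for strong consistency is $c^*n^{1-\gamma}(\log\log n)^\gamma$. No mixing condition is used. The theorems of Kengne (2022) for twice differentiable contrasts follow in sharp form, with $\gamma=1$. For modal regression the threshold is of order $n^{1/3}(\log\log n)^{2/3}$, and BIC is inconsistent. For a threshold Poisson autoregression, the Hannan--Quinn constant is exact.

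\section{Introduction}

Penalized contrasts are a standard way of choosing among time series models. The basic question about them is how large the penalty must be for the true model to be found. McQuarrie and Tsai (1998) give a general account.

\medskip

We use the setting of Kengne (2022). One observes $Y_1,\ldots,Y_n$, possibly with covariates. The true parameter $\theta^*$ lies in a compact set $\Theta\subset\R^d$, and:
\begin{itemize}
\item a model is a set $m\subseteq\{1,\ldots,d\}$ with $|m|$ elements. Its parameter set is $\Theta(m)=\Theta\cap\R^m$, where $\R^m$ is the space of vectors vanishing outside $m$;
\item the candidates form a family $\M$ of models with non-empty parameter sets, which includes $m^*=\{i:\theta_i^*\neq0\}$;
\item the family $\M^+=\{m\in\M: m\supsetneq m^*\}$ of overfitted models is non-empty.
\end{itemize}
Given a contrast $\widehat\Phi_n(\theta)=\sum_{t=1}^n\widehat\varphi_t(\theta)$ and numbers $0\le\kappa_n=o(n)$, the selected model $\widehat m$ is any minimizer over $\M$ of
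\begin{equation}\label{crit}
\widehat C(m)=\inf_{\Theta(m)}\widehat\Phi_n+\kappa_n|m|.
\end{equation}
The procedure is weakly consistent if $P(\widehat m=m^*)\to1$. It is strongly consistent if, almost surely, $\widehat m=m^*$ for all large $n$.

\medskip

Hannan and Quinn (1979) found the $\log\log n$ threshold for autoregressions. Sufficient conditions for wide classes of smooth criteria are in Sin and White (1996), Bardet {\it et al.} (2020), Kengne (2021) and Diop and Kengne (2022a, 2022b). Kengne (2022, Theorems 2.2 and 2.3) treats a general twice differentiable contrast. There, weak consistency holds if $\kappa_n\to\infty$ and fails if $\kappa_n$ is bounded. Strong consistency holds if $\liminf\kappa_n/\log\log n>c_1$. It fails if $\limsup\kappa_n/\log\log n<c_2$, provided that the covariance of the score is proportional to the Hessian. The two constants are not identified in the statements.

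Less is known without smoothness. For independent data, Wu and Zen (1999) give sufficient conditions for convex losses in linear models. Nguyen (2024) treats Lipschitz losses and leaves open the strong consistency of BIC and of the Hannan--Quinn criterion in that generality. Nguyen {\it et al.} (2026) bound convergence rates for discontinuous objectives. In models with jumps, Lee {\it et al.} (2021) select threshold variables consistently in probability, and Gr{\o}nneberg {\it et al.} (2026) construct adapted information criteria. Unbounded families of models are studied by van Handel (2011), Gassiat and van Handel (2013) and Mendes (2026), for likelihood or least squares criteria.

On the estimation side, discontinuous contrasts lead to cube root limits (Kim and Pollard (1990), and Seo and Otsu (2018) under exponential $\beta$-mixing) or to compound Poisson limits (Chan (1993)). The almost sure results closest to ours are the laws of the iterated logarithm for local empirical processes of independent data, due to Deheuvels and Mason (1990) and Arcones (1994, 1997). We know of no earlier determination of the strong consistency threshold for a discontinuous contrast.

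\medskip

This paper determines the minimal penalties in all these regimes with a single argument.
\begin{itemize}
\item[(i)] Differentiability is replaced by conditions on the one-step conditional law of the contrast near $\theta^*$. These define an exponent $\gamma$ and a constant $c^*$. The critical order for weak consistency is $n^{1-\gamma}$, and we find the exponential rate of the limiting error probability at that order.
\item[(ii)] The threshold for strong consistency is $c^*n^{1-\gamma}(\log\log n)^\gamma$. The assumptions of Kengne (2022) imply ours. In that case $c_1=c_2=c^*$, and the proportionality condition is not needed.
\item[(iii)] We apply the results to quantile and modal contrasts for causal models, and to threshold models for counts. Every $\gamma\in(1/2,1]$ occurs.
\end{itemize}
The borderline case $\kappa_n\sim c^*n^{1-\gamma}(\log\log n)^\gamma$ is not decided here.

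Section 2 states the assumptions and the theorems. Sections 3 and 4 contain the applications, and Section 5 the proofs.

\section{Assumptions and asymptotic results}
\subsection{Assumptions}

We use the following notation.
\begin{itemize}
\item $\|x\|$ is the maximum norm of a vector, and $\|x\|_1,\|x\|_2$ are its $\ell^1$ and $\ell^2$ norms. For a function $g$, put $\|g\|_A=\sup_A|g|$ and $\osc(g,A)=\sup_Ag-\inf_Ag$.
\item All variables are functions of one stationary ergodic process, indexed by $\Z$ and with values in a Polish space. Its completed natural filtration is $(\F_t)$, and $U_t$ is the shift by $t$ of a variable $U=U_0$. Random functions are jointly measurable. The expectation $\E_{t-1}$ given $\F_{t-1}$ is computed from the shifts of one regular conditional distribution.
\item $U^\eps\dto U$ means that $U^\eps\to U$ a.s.\ as $\eps\downarrow0$ and that $\E\sup_{\eps\le\eps_0}|U^\eps|<\infty$.
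\item If $\mu=\sum_u\mu_u\delta_u$ is a finitely supported signed measure, then $\mu(g)=\sum_u\mu_ug(u)$ and $\bar\mu=\sum_u\mu_uu$.
\end{itemize}
Fix exponents $a_1,\ldots,a_d>0$ and $\gamma\in(0,1]$, and a small $\eps_0\in(0,1]$. Throughout, $0<\eps\le\eps_0$ and
\[
\eps^au=(\eps^{a_i}u_i)_{i\le d},\qquad \rho(u)=\max_i|u_i|^{1/a_i},\qquad b_n=n^{1-\gamma}(\log\log n)^\gamma .
\]
In the examples, $n^{-a_i}$ is the rate at which $\theta_i^*$ is estimated, and the excess risk is of order $\rho(\theta-\theta^*)^\gamma$. Assumptions (\textbf{B2})--(\textbf{B4}) are required for each $m\in\M^+$.

\begin{enumerate}
\item[(\textbf{B1}):] There is an $\F_0$-measurable random function $\varphi_0$ such that, with $\Phi_n=\sum_{t=1}^n\varphi_t$, both $\Phi_n/n$ and $\widehat\Phi_n/n$ converge a.s., uniformly on $\bigcup_{m\in\M}\Theta(m)$, to a continuous function $\phi$ whose only minimizer is $\theta^*$.

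\item[(\textbf{B2}):] Let $R_n=\widehat\Phi_n-\Phi_n$. For some neighbourhood $\mathcal V$ of $\theta^*$,
\begin{equation}\label{en}
e_n:=\sup_{\theta\in\Theta(m)\cap\mathcal V}\frac{|R_n(\theta)-R_n(\theta^*)|}{v_n+n\rho(\theta-\theta^*)^\gamma}\longrightarrow0 .
\end{equation}
In the \emph{weak form}, $v_n=n^{1-\gamma}$ and the convergence is in probability. In the \emph{strong form}, $v_n=b_n$ and it is almost sure.

\item[(\textbf{B3}):] The set $Q=Q(m)=\{u\in[-1,1]^d:\theta^*+\eps^au\in\Theta(m)\}$ does not depend on $\eps$. For $u\in Q$, put
\[
\Delta^\eps(u)=\eps^{1-\gamma}\big(\varphi_0(\theta^*+\eps^au)-\varphi_0(\theta^*)\big).
\]
There are $\F_0$-measurable random functions $\zeta^\eps$ on $Q$ with $\zeta^\eps(0)=0$ and
\begin{equation}\label{trunc}
\eps^{-1}\|\Delta^\eps-\zeta^\eps\|_Q\dto0 .
\end{equation}
There are $\alpha>0$ and, for each $\lambda>0$, an integrable $\F_{-1}$-measurable variable $W_\lambda$ such that
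\begin{equation}\label{osc}
\E_{-1}\big[\omega^2e^{\lambda\omega}\big]\le\eps\,r^{2\alpha}W_\lambda,\qquad\omega=\osc(\zeta^\eps,B\cap Q),
\end{equation}
for every closed cube $B$ of side $r\le2$ that meets $Q$.

\item[(\textbf{B4}):] There is a continuous random function $D_0$ on $Q$ with $\E\|D_0\|_Q<\infty$, and for each finitely supported $\mu$ on $Q$ there is a variable $\Lambda_0(\mu)$, such that
\begin{equation}\label{lim}
\big\|\eps^{-1}\E_{-1}\zeta^\eps-D_0\big\|_Q\dto0,\qquad
\eps^{-1}\E_{-1}\big[e^{\mu(\zeta^\eps)}-1\big]\dto\Lambda_0(\mu).
\end{equation}
The function $D=\E D_0$ is positive on $Q\setminus\{0\}$. We write $\Lambda=\E\Lambda_0$.
\end{enumerate}

\begin{rmrk}\label{rem}\rm
\begin{itemize}
\item Suppose that $\E\|\varphi_0\|_\Theta<\infty$ and that, for each fixed $\theta$, $\varphi_0$ is a.s.\ continuous at $\theta$. Then $\phi=\E\varphi_0$ is continuous and $\|\Phi_n/n-\phi\|_\Theta\to0$ a.s. To see this, cover $\Theta$ by finitely many balls on which the expected oscillation of $\varphi_0$ is small, and apply the ergodic theorem.
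\item (\textbf{B2}) handles unobserved initial values. It holds trivially if $\widehat\varphi_t=\varphi_t$.
\item The condition on $Q$ holds if $\theta^*$ is interior to $\Theta$, or if $\Theta$ is a product of intervals. The function $\zeta^\eps$ is a truncation of $\Delta^\eps$, so for Lipschitz contrasts (\ref{osc}) requires only a second moment. The first limit in (\ref{lim}) takes the place of the martingale property of the score.
\end{itemize}
\end{rmrk}

\subsection{Asymptotic results}

For $m\in\M^+$ and a bounded function $g$ on $Q=Q(m)$, define
\[
I(g)=\sup_\mu\{\mu(g)-\Lambda(\mu)\},\qquad \Psi(g)=\inf_{Q\cap\R^{m^*}}g-\inf_Qg ,
\]
and put
\[
K_s=\{g:I(g)\le s\},\qquad H_m(s)=\sup_{g\in K_s}\Psi(g).
\]
Thus $I(g)$ is the large deviation cost for the local contrast to have the shape $g$, and $\Psi(g)$ is what $m$ then gains over $m^*$. The observed gain is
\[
T_n(m)=\inf_{\Theta(m^*)}\widehat\Phi_n-\inf_{\Theta(m)}\widehat\Phi_n .
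\]

\begin{prop}\label{const}
Under (\textbf{B1}), (\textbf{B3}) and (\textbf{B4}), there is $c_m\in[0,\infty)$ such that $H_m(s)=c_ms^\gamma$ for all sufficiently small $s>0$.
\end{prop}

The critical constant is
\begin{equation}\label{cstar}
c^*=\max_{m\in\M^+}\frac{c_m}{|m|-|m^*|}.
\end{equation}
We begin with weak consistency.

\begin{thm}\label{weak}
Assume (\textbf{B1})--(\textbf{B4}), with the weak form of (\textbf{B2}).
\begin{enumerate}
\item If $\kappa_n/n^{1-\gamma}\to\infty$, then $P(\widehat m=m^*)\to1$.
\item If $c^*>0$ and $\liminf\kappa_n/n^{1-\gamma}<\infty$, then $\widehat m$ is not weakly consistent.
\item If $c^*>0$ and $\kappa_n=yn^{1-\gamma}$, then $\liminf_nP(\widehat m\ne m^*)$ and $\limsup_nP(\widehat m\ne m^*)$ are both of the form $\exp\{-(1+o(1))(y/c^*)^{1/\gamma}\}$ as $y\to\infty$.
\end{enumerate}
\end{thm}

The main result is the threshold for strong consistency.

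\begin{thm}\label{strong}
Assume (\textbf{B1})--(\textbf{B4}), with the strong form of (\textbf{B2}). For every $m\in\M^+$,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{T_n(m)}{n^{1-\gamma}(\log\log n)^\gamma}=c_m\quad a.s.
\end{equation}
Consequently:
\begin{enumerate}
\item if $\liminf\kappa_n/b_n>c^*$, then $\widehat m$ is strongly consistent;
\item if $\limsup\kappa_n/b_n<c^*$, then almost surely $\widehat m\neq m^*$ for infinitely many $n$.
\end{enumerate}
\end{thm}

The next proposition shows that these theorems contain those of Kengne (2022). It also covers Lipschitz contrasts and parameters on the boundary.

\begin{prop}\label{reg}
\begin{enumerate}
\item Suppose that $\Theta$ coincides near $\theta^*$ with $\{\theta:\theta_i\ge0\text{ for }i\in\mathcal J\}$, where $\mathcal J$ is disjoint from $m^*$ and may be empty. Let $m\in\M^+$. Suppose that, in a neighbourhood of $\theta^*$ in $\Theta(m)$:
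\begin{itemize}
\item $\varphi_0$ has a Lipschitz constant $L$ with $\E L^2<\infty$, and is a.s.\ differentiable at $\theta^*$ with gradient $\dot\varphi$;
\item $\E_{-1}[\varphi_0(\theta^*+u)-\varphi_0(\theta^*)]$ is bounded in modulus by $W\|u\|^2$ and a.s.\ equals $\frac12u^TF_0u+o(\|u\|^2)$. Here $W$ and the symmetric matrix $F_0$ are integrable, and $F=\E F_0$ is positive definite on $\R^m$.
\end{itemize}
Then (\textbf{B3}) and (\textbf{B4}) hold with $a_i=1/2$ and $\gamma=1$. With $G=\E\dot\varphi\dot\varphi^T$,
\begin{equation}\label{creg}
c_m=\max_{u\in\mathcal C_m\setminus\{0\}}\frac{u^TGu}{u^TFu},\qquad
\mathcal C_m=\{u\in\R^m:\ (Fu)_i=0\ (i\in m^*),\ u_i\ge0\ (i\in\mathcal J)\}.
\end{equation}
\item Assume (\textbf{A1})--(\textbf{A4}) of Kengne (2022), with $\theta^*$ interior and $\varphi_t$ the shift of an $\F_0$-measurable function. Then part 1 applies, $c^*>0$, and (\textbf{B1}) holds. The two versions of (\textbf{A3}) give the weak and the strong form of (\textbf{B2}), respectively.
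\end{enumerate}
\end{prop}

For twice differentiable contrasts at an interior point, (\ref{creg}) is the value to which the argument of Hannan and Quinn (1979) leads when it is combined with a vector law of the iterated logarithm. That argument rests on a Taylor expansion, which is not available for the contrasts considered next.

To compute constants we use the following fact. By Lemma \ref{lemL} below, $\Lambda$ is convex and differentiable on the measures carried by any finite set. Therefore
\begin{equation}\label{gmu}
g_\mu(u):=\frac{d}{dh}\Lambda(\mu+h\delta_u)\Big|_{h=0}\qquad\text{satisfies}\qquad I(g_\mu)=\mu(g_\mu)-\Lambda(\mu).
\end{equation}
We also write $\chi(y,x)=\one\{x\le y\}-\one\{x\le0\}$.

\section{Application to robust contrasts for causal models with exogenous covariates}

Let $(Y_t,X_t)$ be stationary and ergodic, with
\begin{equation}\label{model}
Y_t=f^t_{\theta^*}+\xi_t,\qquad f_\theta^t=f_\theta(Y_{t-1},\ldots,Y_{t-k};X_{t-1},\ldots,X_{t-k}).
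\end{equation}
The $k$ initial values are observed, so that (\textbf{B2}) is trivial. We assume the following.

\medskip\noindent
(\textbf{C1}): $\Theta$ is convex, $\theta^*$ is interior, and $\theta\mapsto f^0_\theta$ is continuously differentiable. Put $V=\partial f^0_{\theta^*}/\partial\theta$ and $L=\sup_\Theta\|\partial f_\theta^0/\partial\theta\|_1$. If $f_\theta^0=f^0_{\theta^*}$ a.s., then $\theta=\theta^*$. If $u^TV=0$ a.s., then $u=0$.

\medskip\noindent
(\textbf{C2}): Given $\F_{-1}$, $\xi_0$ has a continuous density $p_0$, bounded by a constant.

\medskip\noindent
This allows affine causal errors $\xi_t=M_t\eta_t$, with a predictable scale $M_t$ bounded away from zero.

\medskip\noindent
\textbf{Quantile contrast.} Let $\ell(x)=x(\tau-\one\{x<0\})$ with $0<\tau<1$. Suppose that $P(\xi_0\le0|\F_{-1})=\tau$, $p_0(0)>0$ and $\E L^2<\infty$. Take $\widehat\varphi_t(\theta)=\varphi_t(\theta)=\ell(Y_t-f^t_\theta)-\ell(\xi_t)$; the last term does not affect $\widehat m$. The function
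\[
\E_{-1}[\ell(\xi_0-y)-\ell(\xi_0)]=\int_0^y\big(P(\xi_0\le x|\F_{-1})-\tau\big)\,dx
\]
is positive for $y\ne0$, is at most $Cy^2$, and is equivalent to $p_0(0)y^2/2$ at zero. Hence Remark \ref{rem} gives (\textbf{B1}), and Proposition \ref{reg} applies with
\[
F=\E[p_0(0)VV^T],\qquad G=\tau(1-\tau)\,\E VV^T .
\]
If the errors are independent of the past and have density $p$, then $c_m=\tau(1-\tau)/p(0)$.

\medskip\noindent
\textbf{Modal contrast.} Following Lee (1989), fix $h>0$ and take $\widehat\varphi_t(\theta)=\varphi_t(\theta)=\one\{|Y_t-f_\theta^t|>h\}$. Put
\[
\mathcal R(y)=P(|\xi_0-y|>h\,|\F_{-1})-P(|\xi_0|>h\,|\F_{-1}).
\]
(\textbf{C3}): $p_0(h)>0$ a.s. For some $\beta>1$, we have $\E L^\beta<\infty$ and $0<\mathcal R(y)\le C|y|^\beta$ for $y\neq0$. As $y\to0$, $\mathcal R(y)/|y|^\beta$ tends a.s.\ to a positive variable $q$.

\medskip\noindent
Since $\mathcal R'(0)=0$, this forces $p_0(-h)=p_0(h)$. For $\xi_t=M_t\eta_t$, the conditions on $\mathcal R$ hold with $\beta=2$ and $q=-p_0'(h)$ if $\eta_t$ has an even density whose derivative is continuous, bounded, and negative on $(0,\infty)$. Any $\beta>1$ is obtained from independent errors with a continuous even density $p$ that decreases strictly on $(0,\infty)$ and satisfies $p(h-x)-p(h+x)\sim x^{\beta-1}$ as $x\downarrow0$.

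\begin{prop}\label{modal}
Under (\textbf{C1})--(\textbf{C3}), the modal contrast satisfies (\textbf{B1})--(\textbf{B4}) with $a_i=1/(2\beta-1)$ and $\gamma=\beta/(2\beta-1)$. With $D(u)=\E[q|u^TV|^\beta]$ and $\Gamma(u)=2\E[p_0(h)|u^TV|]$,
\begin{equation}\label{cmod}
0<c_m\le\sup_{u\in\R^m}\big\{\sqrt{2\Gamma(u)}-D(u)\big\}.
\end{equation}
The upper bound is attained when $m^*=\emptyset$.
\end{prop}

\noindent\textbf{Proof.} (i) Remark \ref{rem} applies by (\textbf{C2}), and $\phi(\theta)-\phi(\theta^*)=\E\mathcal R(f^0_\theta-f^0_{\theta^*})>0$ for $\theta\ne\theta^*$. This gives (\textbf{B1}).

\smallskip\noindent
(ii) Write $a=1/(2\beta-1)$ and take $\zeta^\eps=\Delta^\eps$. Let $y(u)=f^0_{\theta^*+\eps^au}-f^0_{\theta^*}$. On a cube of side $r$, $y(u)$ ranges over an $\F_{-1}$-measurable interval of length at most $Lr\eps^a$. The oscillation of $\zeta^\eps$ is at most $\eps^{1-\gamma}$, and it vanishes unless $\xi_0-h$ or $\xi_0+h$ lies in this interval. Since $2(1-\gamma)+a=1$, (\ref{osc}) holds with $\alpha=1/2$ and $W_\lambda=Ce^\lambda L$.

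\smallskip\noindent
(iii) We have $y(u)/\eps^a\to u^TV$ uniformly on $Q$. Thus $\eps^{-1}\E_{-1}\zeta^\eps(u)=\eps^{-\gamma}\mathcal R(y(u))$ converges uniformly to $q|u^TV|^\beta$, and is bounded by $CL^\beta$. For almost every value of $\xi_0$,
\[
\zeta^\eps(u)=\eps^{1-\gamma}\big[\chi(y(u),\xi_0+h)-\chi(y(u),\xi_0-h)\big].
\]
Once $L\eps^a<h$, the two terms are carried by disjoint neighbourhoods of $-h$ and $h$. Put $k_\mu(x)=\sum_u\mu_u\chi(u^TV,x)$. Substituting $\xi_0=\pm h+\eps^ax$ gives $\eps^{-1}\E_{-1}\mu(\zeta^\eps)^2\dto2p_0(h)\int k_\mu^2$. As $|\zeta^\eps|\le\eps^{1-\gamma}\to0$, (\textbf{B4}) follows with
\[
\Lambda(\mu)=\mu(D)+\E\Big[p_0(h)\int k_\mu(x)^2dx\Big].
\]

\noindent
(iv) The function $k_\mu$ vanishes outside $[-L,L]$ and has integral $\bar\mu^TV$. By the Cauchy--Schwarz inequality and (\textbf{C1}), $\Lambda(\mu)-\mu(D)\ge c\|\bar\mu\|_2^2$ for some $c>0$. Hence $g(v)=D(v)+z^Tv$ satisfies $I(g)\le\|z\|_2^2/(4c)$. Now $D$ is strictly convex and continuously differentiable, with $\nabla D(0)=0$. Choose $u\in Q\setminus\R^{m^*}$ and $z=-\nabla D(u)$. Then $u$ is the only minimizer of $g$, so $\Psi(g)>0$. Since $I(g)\to0$ as $u\to0$, we get $c_m>0$.

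\smallskip\noindent
(v) We have $\Lambda(-\lambda\delta_u)=-\lambda D(u)+\lambda^2\Gamma(u)/2$. Optimizing over $\lambda$ gives $-g(u)\le\sqrt{2s\Gamma(u)}-D(u)$ for $g\in K_s$. By (\ref{gmu}), equality holds for $g_{-\lambda\delta_u}\in K_s$, where $\lambda=\sqrt{2s/\Gamma(u)}$. As $g(0)=0$, we have $\Psi(g)\le\sup_Q(-g)$, with equality if $m^*=\emptyset$. Substitute $u=s^av$, note that $(1+a)/2=a\beta=\gamma$, and let $s\to0$. \fin

\begin{rmrk}\rm
In the usual case $\beta=2$, weak consistency holds if and only if $\kappa_n/n^{1/3}\to\infty$. This is the order suggested by Kim and Pollard (1990), and it excludes BIC. The strong threshold is $c^*n^{1/3}(\log\log n)^{2/3}$. When $d=1$ and $\theta^*=0$, as in the choice between white noise and an AR(1) model, (\ref{cmod}) gives
\[
c^*=\tfrac34\big(\Gamma(1)^2/D(1)\big)^{1/3}.
\]
\end{rmrk}

\section{Application to threshold count time series}

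Let $(Y_t,X_t)$ be stationary and ergodic, where the real covariate $X_t$ is observed just before the count $Y_t$. Given $\F_{-1}$, assume that $X_0$ has a positive continuous density $p_0$, bounded by a constant. Let $V_t$ be a vector of functions of finitely many earlier observations, with linearly independent components and $\|V_t\|_1\le K$. Given $\F_{t-1}$ and $X_t$, the count $Y_t$ is Poisson with mean $f^t_{\theta^*}$, where
\begin{equation}\label{pois}
\log f_\theta^t=\beta^TV_t+\vartheta\,\one\{X_t\le w^TV_t\},\qquad\theta=(\beta,\vartheta,w).
\end{equation}
Assume that $\theta^*$ is interior and that $\vartheta^*\ne0$. A model specifies which variables enter the intensity and which enter the threshold. The contrast $\widehat\varphi_t(\theta)=\varphi_t(\theta)=f_\theta^t-Y_t\log f^t_\theta$ is discontinuous in $w$.

\begin{prop}\label{count}
Assumptions (\textbf{B1})--(\textbf{B4}) hold with $\gamma=1$, with $a_i=1/2$ for the coordinates of $(\beta,\vartheta)$, and with $a_i=1$ for those of $w$. Moreover, $c_m=1$ for every $m\in\M^+$.
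\end{prop}

\noindent\textbf{Proof.} (i) Remark \ref{rem} applies, and $\phi(\theta)>\phi(\theta^*)$ unless $f_\theta^0=f^0_{\theta^*}$ a.s. In that case, since $p_0>0$, large values of $X_0$ give $\beta=\beta^*$ and large negative values give $\vartheta=\vartheta^*$. Then $\vartheta^*\neq0$ gives $w=w^*$. So (\textbf{B1}) holds, and (\textbf{B2}) is trivial.

\smallskip\noindent
(ii) Write $u=(u',u'')$, where $u''$ corresponds to $w$. Put $X^*=X_0-w^{*T}V_0$ and $A_\eps=\{|X^*|\le K\eps\}$. For a suitable $C$, the variable $L=C(1+Y_0)$ is a Lipschitz constant of $\varphi_0$ in $(\beta,\vartheta)$ for all $w$. Define
\begin{equation}\label{split}
\zeta^\eps(u)=\Delta^\eps(u',0)\,\one\{\sqrt\eps L\le1\}\one_{A_\eps^c}+\Delta^\eps(0,u'').
\end{equation}
Outside $A_\eps$, the second term vanishes and $\Delta^\eps(u)=\Delta^\eps(u',0)$. Therefore
\[
\eps^{-1}\|\Delta^\eps-\zeta^\eps\|_Q\le L^2\one\{\sqrt\eps L>1\}+\eps^{-1/2}L\one_{A_\eps}.
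\]
The last term vanishes for small $\eps$ and is bounded by $L(K/|X^*|)^{1/2}$. This bound is integrable, because $\E(L|\F_{-1},X_0)$ and $p_0$ are bounded. Thus (\ref{trunc}) holds.

\smallskip\noindent
(iii) The two terms of (\ref{split}) are carried by disjoint events, so their contributions to (\ref{osc}) and (\ref{lim}) add. The first is handled by the computation in Section \ref{pfreg}, with
\[
F=G=\E[f^0_{\theta^*}UU^T],\qquad U=(V_0^T,\one\{X^*\le0\})^T .
\]
This matrix is positive definite because $p_0>0$. The factor $\one_{A_\eps^c}$ changes the expressions in (\ref{lim}) by at most $C\eps^{-1/2}\E_{-1}[L\one_{A_\eps}]\le C\sqrt\eps$.

The second term equals $J\chi(u''^TV_0,X^*/\eps)$, where
\[
J=f^{(1)}-f^{(0)}-\vartheta^*Y_0,\qquad f^{(j)}=\exp(\beta^{*T}V_0+j\vartheta^*).
\]
Let $\Pi_x$ be the Poisson law with mean $f^{(1)}$ if $x\le0$, and with mean $f^{(0)}$ if $x>0$. Under these laws, each exponential moment of $J$ is bounded by a constant. On a cube of side $r$, the oscillation of the second term is at most $|J|$, and it vanishes unless $X^*$ lies in an $\F_{-1}$-measurable interval of length $Kr\eps$. This gives (\ref{osc}) with $\alpha=1/2$.

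Put $\bar p=p_0(w^{*T}V_0)$, $k_\mu(x)=\sum_u\mu_u\chi(u''^TV_0,x)$ and $j(y)=\int_0^y\Pi_x[J]\,dx$. Substituting $X^*=\eps x$ gives (\ref{lim}), with
\begin{align*}
D(u)&=\tfrac12u'^TFu'+\E[\bar p\,j(u''^TV_0)],\\
\Lambda(\mu)&=\tfrac12\sum_u\mu_uu'^TFu'+\tfrac12\bar\mu'^TF\bar\mu'+\E\Big[\bar p\int\Pi_x\big[e^{Jk_\mu(x)}-1\big]dx\Big].
\end{align*}
Up to sign, $\Pi_x[J]$ is a Kullback--Leibler divergence between the two Poisson laws; it is positive for $x>0$ and negative for $x\le0$. Hence $D$ is continuous on $\R^m$, positive away from $0$, and satisfies $D(\eps^au)=\eps D(u)$. This proves (\textbf{B3}) and (\textbf{B4}).

\smallskip\noindent
(iv) The density of $\Pi_{x-y}$ with respect to $\Pi_x$ is $e^{-J\chi(y,x)}$. Consequently $\Lambda(-\delta_u)=0$, so $-g(u)\le I(g)$ for all $u$ and $g$. As $g(0)=0$ on $K_s$, this gives $c_m\le1$. The same identity yields
\[
\int\chi(z,x)\,\Pi_x\big[Je^{-J\chi(y,x)}\big]dx=\int_0^z\Pi_{x-y}[J]\,dx=j(z-y)-j(-y).
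\]
By (\ref{gmu}), the function $g=g_{-\delta_u}$ therefore satisfies
\[
g(v)=D(v-u)-D(-u),\qquad I(g)=D(-u).
\]
Take $u_0\in\R^m\setminus\R^{m^*}$, let $v_0$ minimize $D(v-u_0)$ over $v\in\R^{m^*}$, and put $u=\eps^a(u_0-v_0)$ with $\eps$ small. Then $g\ge0=g(0)$ on $\R^{m^*}$, while $\inf_Qg=-D(-u)$. Thus $\Psi(g)=I(g)$, and this positive number is arbitrarily small. Hence $c_m\ge1$. \fin

\begin{rmrk}\rm
The proof uses the conditional density of $X_0$, so it does not cover a threshold variable that is a lagged count.

Unlike in the smooth models of Diop and Kengne (2022b) and Kengne (2022), the minimal penalty for the Poisson \emph{quasi}-likelihood now depends on more than two moments. Let $(Y_t,X_t)$ be i.i.d., with $X_t$ uniform on $[-1,1]$. Let $Y_t$ have a law $\Pi_+$ of mean $1$ when $X_t>0$, and a law $\Pi_-$ of mean $2$ otherwise. Take $f_\theta^t=1+\one\{X_t\le\theta\}$, $\Theta=[-\frac12,\frac12]$ and $\M=\{\emptyset,\{1\}\}$. Then $\theta^*=0$ and $J=1-Y_0\log2$.
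\begin{enumerate}
\item Suppose that $\Pi_\pm$ have all exponential moments. Step (iii) applies with $\zeta^\eps=\Delta^\eps$ and gives $\Lambda(-\lambda\delta_u)=\frac{|u|}2(\Pi_\pm[e^{\mp\lambda J}]-1)$ for $\pm u>0$. Suppose that one of the equations $\Pi_\pm[e^{\mp\lambda J}]=1$ has a positive root, and let $\lambda_*$ be the least such root. Then $c^*=1/\lambda_*$.

Indeed, $\Lambda(-\lambda_*\delta_u)\le0$ for all $u$, so $\Psi\le I/\lambda_*$. On the side where equality holds, $g=g_{-\lambda_*\delta_u}$ satisfies $-g(u)=I(g)/\lambda_*$, which is a positive multiple of $|u|$.

\item Suppose instead that $\Pi_+(Y>y)\ge y^{-p}$ for large $y$, where $p$ may be arbitrarily large. The independent events $\{0<X_n\le1/n,\ Y_n>(\log n)^{1/p}\}$ have probability at least $1/(2n\log n)$, so they occur infinitely often. For $2^{k-1}<n\le2^k$, the number of $t\le n$ with $0<X_t\le1/n$ is bounded by one binomial variable of mean $1$. By Chernoff's bound and Borel--Cantelli, this number is $O(\log\log n)$ a.s. Since $J\le1$, evaluating the contrast at $\theta=1/n$ gives
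\[
T_n\ge(\log2)(\log n)^{1/p}-O(\log\log n)\quad\text{infinitely often.}
\]
No penalty of order $\log\log n$ is then strongly consistent. So the exponential moment in (\ref{osc}) cannot be replaced by a polynomial one.
\end{enumerate}
\end{rmrk}

\section{Proofs of the main results}

Fix $m\in\M^+$ and write $T_n=T_n(m)$ and $H=H_m$. The constant $C$ may change from line to line. Put
\[
Z_n^\eps=\frac1{n\eps}\sum_{t=1}^n\zeta_t^\eps,\qquad\psi_t^\eps(\mu)=\log\E_{t-1}e^{\mu(\zeta_t^\eps)}.
\]
We prove large deviation bounds for $Z_n^\eps$ at speed $n\eps$. They hold on events that occur eventually by the ergodic theorem. The probabilities of these events are never estimated, which is why no mixing rate is needed.

The chaining below is that of Ossiander (1987); see van de Geer (2000) for its martingale form and van Handel (2011) for its use in order estimation. The lower bound adapts the G\"artner--Ellis change of measure (Dembo and Zeitouni (1998)) to conditional cumulants, in the spirit of Puhalskii (1994).

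\subsection{Preliminary lemmas}

Call a sequence of events $\Omega_n\in\F_n$ \emph{eventual} if almost surely $\Omega_n$ occurs for all large $n$. Then $P(\Omega_n)\to1$. We set $\Omega_0$ equal to the whole space. If $U^\eps\dto U$, the ergodic theorem applied to $U$ and to $\sup_{\eps\le\eta}|U^\eps-U|$ gives, as in Maker (1940),
\begin{equation}\label{maker}
\limsup_{n\to\infty}\,\sup_{\eps\le\eta}\Big|\frac1n\sum_{t=1}^nU_t^\eps-\E U\Big|\le\E\sup_{\eps\le\eta}|U^\eps-U|\quad a.s.
\end{equation}
The right side tends to $0$ with $\eta$. Since $\E_{-1}\mu(\zeta^\eps)\le\psi_0^\eps(\mu)\le\E_{-1}e^{\mu(\zeta^\eps)}-1$, (\textbf{B4}) implies $\psi_0^\eps(\mu)/\eps\dto\Lambda_0(\mu)$. By the ergodic theorem for continuous random functions, (\ref{maker}) also holds in the norm $\|\cdot\|_Q$ for $U^\eps=\eps^{-1}\E_{-1}\zeta^\eps$ and $U=D_0$.

By Ville's inequality, a non-negative martingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$. Hence, for an adapted sequence $(U_t)$ and $\lambda>0$, each of the following holds with probability at least $1-e^{-y}$, simultaneously for all $n$:
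\begin{align}
\sum_{t\le n}\mu(\zeta_t^\eps)&\le y+\sum_{t\le n}\psi^\eps_t(\mu),\label{ville}\\
\sum_{t\le n}(U_t-\E_{t-1}U_t)&\le\frac y\lambda+\lambda\sum_{t\le n}\E_{t-1}\big[U_t^2e^{\lambda|U_t|}\big].\label{bern}
\end{align}
The second bound uses $0\le e^x-1-x\le x^2e^{|x|}$.

\begin{lem}\label{lemL}
For each finite $S\subset Q$, $\Lambda$ is convex and differentiable on $\R^S$. For $0<s\le1$, $K_s$ is a compact set of continuous functions that contains $D$. Each $g\in K_s$ satisfies $g(0)=0$ and $\|g-D\|_Q\le C\sqrt s$. Moreover, $H(s)=\sup\{\Psi(g):I(g)<s\}$.
\end{lem}

\noindent\textbf{Proof.} The function $\Lambda$ is the limit of the convex functions $\eps^{-1}\E[e^{\mu(\zeta^\eps)}-1]$. We have $\|\zeta^\eps\|_Q\le\osc(\zeta^\eps,Q)$ and $e^{x+y}+e^{x-y}-2e^x\le y^2e^{|x|+|y|}$. So (\ref{osc}) gives
\[
\Lambda(\mu+\nu)+\Lambda(\mu-\nu)-2\Lambda(\mu)=O(\|\nu\|_1^2)\qquad(\nu\to0).
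\]
A convex function with this property is differentiable.

Next, $\Lambda(\mu)\ge\mu(D)$, so $I(D)=0$. Also $\Lambda(\lambda\delta_0)=0$ for all real $\lambda$, so $g(0)=0$ on $K_s$. By (\ref{osc}), $\Lambda(\mu)-\mu(D)$ is at most $C\lambda^2$ for $\mu=\pm\lambda\delta_u$ with $0<\lambda\le1$. It is at most $C_\lambda\|u-v\|^{2\alpha}$ for $\mu=\lambda(\delta_u-\delta_v)$. Hence any real function $g$ with $I(g)\le s$ satisfies $\|g-D\|_Q\le C\sqrt s$ and, for every $\lambda>0$,
\[
|(g-D)(u)-(g-D)(v)|\le\big(s+C_\lambda\|u-v\|^{2\alpha}\big)/\lambda .
\]
Thus $K_s$ is bounded and equicontinuous. It is also closed, hence compact. The last assertion follows from $I((1-\tau)g+\tau D)\le(1-\tau)I(g)$ and $|\Psi(g)-\Psi(g')|\le2\|g-g'\|_Q$. \fin

\begin{lem}\label{chain}
Let $B$ be a cube of side $r\le2$ that meets $Q$, and let $\lambda,y>0$. With probability at least $1-Ce^{-y}$, for all $n$,
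\[
\osc\Big(\sum_{t\le n}(\zeta_t^\eps-\E_{t-1}\zeta_t^\eps),B\cap Q\Big)\le C\,\Sigma_n,\qquad
\Sigma_n=\frac y\lambda+\lambda\eps r^{2\alpha}\sum_{t\le n}W_{\lambda,t}.
\]
The constant $C$ depends only on $d$ and $\alpha$.
\end{lem}

\noindent\textbf{Proof.} We may assume $y\ge1$, and we drop the superscript $\eps$. Dyadic subdivision gives nested partitions of $B\cap Q$. At level $j\ge0$ there are at most $2^{jd}$ cells, each contained in a cube of side $2^{-j}r$. Choose a point in each cell. For $u\in B\cap Q$, let $u_j$ be the point chosen in its cell of level $j$, and let $\omega_{t,j}$ be the oscillation of $\zeta_t$ on that cell. Put
\[
\lambda_j=2^{j\alpha}\lambda,\qquad\tau_t=\inf\{j\ge0:\omega_{t,j}>1/\lambda_j\}.
\]
For every $l\ge1$,
\begin{equation}\label{dec}
\zeta_t(u)-\zeta_t(u_0)=\sum_{j=1}^lA_{t,j}+\sum_{j=0}^l(\zeta_t(u)-\zeta_t(u_j))\one\{\tau_t=j\}+(\zeta_t(u)-\zeta_t(u_l))\one\{\tau_t>l\},
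\end{equation}
where $A_{t,j}=(\zeta_t(u_j)-\zeta_t(u_{j-1}))\one\{\tau_t\ge j\}$. Let $U_{t,j}=\omega_{t,j}\one\{\tau_t=j\}$. Both $A_{t,j}$ and $U_{t,j}$ depend on $u$ only through its cell of level $j$. For $j\ge1$, both are bounded in modulus by $\min(\omega_{t,j-1},2^\alpha/\lambda_j)$. By (\ref{osc}), each $U\in\{\pm A_{t,j},U_{t,j}\}$ therefore satisfies
\[
\E_{t-1}[U^2e^{\lambda_j|U|}]\le C4^{-j\alpha}\eps r^{2\alpha}W_{\lambda,t}.
\]
For $U_{t,0}$ this follows directly from (\ref{osc}). In addition,
\[
\E_{t-1}U_{t,j}\le\lambda_j\E_{t-1}\omega_{t,j}^2\le2^{-j\alpha}\lambda\eps r^{2\alpha}W_{\lambda,t}.
\]
Apply (\ref{bern}) to these variables in every cell of level $j$, with $\lambda_j$ and $y+j(d+1)$ in place of $\lambda$ and $y$. The total probability of failure is at most $3\sum_j2^{jd}e^{-y-j(d+1)}\le Ce^{-y}$. Outside that event, each of
\[
\Big|\sum_{t\le n}(A_{t,j}-\E_{t-1}A_{t,j})\Big|\quad\text{and}\quad\sum_{t\le n}(U_{t,j}+\E_{t-1}U_{t,j})
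\]
is at most $C(j+1)2^{-j\alpha}\Sigma_n$. The second quantity bounds the centred sum over $t$ of the $j$th term in the middle sum of (\ref{dec}). The centred sum of the last term of (\ref{dec}) is at most $2n/\lambda_l$ in modulus. Sum over $j$ and let $l\to\infty$. \fin

Distances between functions are taken in the norm $\|\cdot\|_Q$.

\begin{lem}\label{upper}
Let $0<s\le1$ and $\delta>0$. There are $\eta,C>0$ and an eventual sequence $(\Omega_n)$ such that, for all $\eps\le\eta$ and $N\ge1$,
\[
P\Big(\bigcup_{n\ge N}\big(\Omega_n\cap\{\dist(Z_n^\eps,K_s)>\delta\}\big)\Big)\le Ce^{-sN\eps}.
\]
\end{lem}

\noindent\textbf{Proof.} Let $C$ be the constant of Lemma \ref{chain}. Choose $\lambda$, and then $r$, so that $C/\lambda$ and $C\lambda r^{2\alpha}(\E W_\lambda+1)$ are at most $\delta/12$, and so that every $g\in K_s$ oscillates by at most $\delta/12$ on cubes of side $r$. Cover $Q$ by finitely many such cubes, and let $S$ consist of one point of $Q$ from each.

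For small $\eta$, the following conditions hold eventually: $n^{-1}\sum_{t\le n}W_{\lambda,t}\le\E W_\lambda+1$, and $(n\eps)^{-1}\sum_{t\le n}\E_{t-1}\zeta_t^\eps$ is within $\delta/24$ of $D$ for all $\eps\le\eta$. Apply Lemma \ref{chain} with $y=sN\eps$. Outside an event of probability $Ce^{-sN\eps}$, the oscillation of $Z_n^\eps$ on each cube is at most $\delta/3$ for every $n\ge N$ at which these conditions hold.

We claim that there are a finite set $\mathcal U$ of measures and a number $\tau>0$ with the following property. If $z:Q\to\R$ satisfies
\begin{equation}\label{finite}
\mu(z)\le\Lambda(\mu)+s+\tau\qquad(\mu\in\mathcal U),
\end{equation}
then $\|z-g\|_S<\delta/3$ for some $g\in K_s$. Otherwise, counterexamples form a net indexed by $(\mathcal U,\tau)$. By Tychonoff's theorem, a subnet converges pointwise in $[-\infty,\infty]^Q$. The measures $\pm\delta_u$ show that the limit is finite. It then belongs to $K_s$, which is a contradiction because $S$ is finite.

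After decreasing $\eta$, we eventually have $(n\eps)^{-1}\sum_{t\le n}\psi_t^\eps(\mu)\le\Lambda(\mu)+\tau$ for all $\mu\in\mathcal U$ and $\eps\le\eta$. Let $\Omega_n$ be the event that this and the two earlier conditions hold. By (\ref{ville}) with $y=sN\eps$, outside an event of probability $|\mathcal U|e^{-sN\eps}$, the function $z=Z_n^\eps$ satisfies (\ref{finite}) on $\Omega_n$ for every $n\ge N$. Together with the two oscillation bounds, this gives $\|Z_n^\eps-g\|_Q\le\delta$. \fin

For $0\le k<n$, put $Z_{k,n}^\eps=(n\eps)^{-1}\sum_{k<t\le n}\zeta_t^\eps$.

\begin{lem}\label{lower}
Let $I(g)<s$, let $S\subset Q$ be finite, and let $\delta>0$. There are $\eta,x_0>0$ and an eventual sequence $(\Omega_n)$ such that, whenever $\eps\le\eta$, $k\le\eta n$ and $n\eps\ge x_0$,
\[
P\big(\{\|Z^\eps_{k,n}-g\|_S\le\delta\}\cup\Omega_k^c\cup\Omega_n^c\ \big|\ \F_k\big)\ge e^{-sn\eps}\quad a.s.
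\]
\end{lem}

\noindent\textbf{Proof.} For $\tau>0$, let $\mu$ maximize $\mu(g)-\Lambda(\mu)-\tau\|\mu\|_2^2/2$ over $\R^S$. The maximum exists and is non-negative, so $\tau\|\mu\|_2^2\le2I(g)$. The first order condition reads $g_\mu(u)=g(u)-\tau\mu_u$ for $u\in S$. For small $\tau$ we thus have
\[
\|g_\mu-g\|_S\le\delta/2,\qquad\mu(g_\mu)-\Lambda(\mu)\le I(g).
\]
Fix $s'\in(I(g),s)$. By differentiability, there is $h>0$ such that
\begin{equation}\label{two}
\Lambda((1+h)\mu)-(1+h)\Lambda(\mu)<hs',\qquad\Lambda(\mu+h\nu)-\Lambda(\mu)<h\nu(g_\mu)+h\delta/4
\end{equation}
for all $\nu=\pm\delta_u$ with $u\in S$. Put $x=n\eps$. Let $\mathcal G$ be the event that (\ref{two}) holds with $x^{-1}\sum_{k<t\le n}\psi_t^\eps$ in place of $\Lambda$. Only finitely many measures are involved. By (\ref{maker}), we can therefore choose $\eta$ and $(\Omega_n)$ so that $\Omega_k\cap\Omega_n\subset\mathcal G$ whenever $\eps\le\eta$ and $k\le\eta n$.

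The variables $\psi_t^\eps((1+h)\mu)-(1+h)\psi_t^\eps(\mu)$ are predictable, and they are non-negative by Jensen's inequality. Let $\sigma$ be the largest $j\in[k,n]$ for which their sum over $k<t\le j$ is at most $hs'x$. Then $\{\sigma\ge t\}\in\F_{t-1}$, and $\sigma=n$ on $\mathcal G$. For any measure $\pi$, put
\[
\mathcal L(\pi)=\exp\sum_{k<t\le\sigma}\big(\pi(\zeta_t^\eps)-\psi_t^\eps(\pi)\big).
\]
Then $\E_k\mathcal L(\pi)=1$. By the definition of $\sigma$, $\mathcal L(\mu)^{1+h}\le e^{hs'x}\mathcal L((1+h)\mu)$.

On the event $\mathcal G\cap\{\nu(Z^\eps_{k,n}-g_\mu)>\delta/2\}$, we have $\mathcal L(\mu)\le e^{-xh\delta/4}\mathcal L(\mu+h\nu)$. Hence the event $A=\{\|Z^\eps_{k,n}-g_\mu\|_S\le\delta/2\}\cup\mathcal G^c$ satisfies
\[
\E_k[\mathcal L(\mu)\one_A]\ge1-2|S|e^{-xh\delta/4}\ge\tfrac12
\]
for large $x$. H\"older's inequality gives $\frac12\le e^{hs'x/(1+h)}P(A|\F_k)^{h/(1+h)}$. Thus $P(A|\F_k)\ge2^{-(1+h)/h}e^{-s'x}$, which exceeds $e^{-sx}$ for large $x$. Finally, $A$ is contained in the event of the lemma. \fin

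Choose $d_0>0$ such that $D\ge d_0$ on the compact set $\{u\in Q:\rho(u)\ge1/2\}$. By Lemma \ref{lemL}, fix $s_0\in(0,1)$ such that $\|g-D\|_Q\le d_0/4$ for all $g\in K_{s_0}$.

\begin{lem}\label{local}
Let $\delta>0$. There are $\eta,C>0$ and an eventual sequence $(\Omega_n)$ with the following property. If $\eps\le\eta$ and $N\eps\ge1$, then, outside an event of probability at most $Ce^{-s_0N\eps}$,
\[
\Big|\frac{T_n}{n\eps^\gamma}-\Psi(Z_n^\eps)\Big|\le\delta
\]
for every $n\ge N$ such that $\Omega_n$ occurs, $e_n\le\eta$ and $n\eps^\gamma\ge v_n$.
\end{lem}

\noindent\textbf{Proof.} Put $\widehat Z_n^\eps(u)=(\widehat\Phi_n(\theta^*+\eps^au)-\widehat\Phi_n(\theta^*))/(n\eps^\gamma)$. If $\eta$ is small, $\eps\le\eps'\le2\eta$ and $n\eps^\gamma\ge v_n$, then (\ref{en}) gives
\[
\|\widehat Z_n^{\eps'}-Z_n^{\eps'}\|_Q\le2e_n+\frac1{n\eps'}\sum_{t\le n}\|\Delta_t^{\eps'}-\zeta_t^{\eps'}\|_Q .
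\]
By (\ref{trunc}) and (\ref{maker}), choose $\eta$ and $(\Omega_n)$ so that this is at most $\min(\delta/2,d_0/4)$ on $\Omega_n\cap\{e_n\le\eta\}$.

Decreasing $\eta$ and $\Omega_n$ if necessary, apply Lemma \ref{upper} with $(s_0,d_0/4)$ at each scale $\eps'=2^j\eps\le2\eta$, $j\ge1$. The exceptional events have total probability at most $\sum_{j\ge1}Ce^{-s_02^jN\eps}\le Ce^{-s_0N\eps}$. Outside them, $\widehat Z_n^{\eps'}(u)\ge d_0/4$ whenever $\rho(u)\ge1/2$. Hence $\widehat\Phi_n(\theta)>\widehat\Phi_n(\theta^*)$ for all $\theta\in\Theta(m)$ with $\eps<\rho(\theta-\theta^*)\le\eta$. By (\textbf{B1}), the same inequality holds eventually on $\{\rho(\theta-\theta^*)\ge\eta\}$, and we include this event in $\Omega_n$.

Both infima defining $T_n$ can now be restricted to $\rho(\theta-\theta^*)\le\eps$. So $T_n=n\eps^\gamma\Psi(\widehat Z_n^\eps)$, and the lemma follows because $\Psi$ is $2$-Lipschitz. \fin

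Two further observations serve in both theorems. First, let $0<s<s_0$ and $\delta>0$. By Lemma \ref{lemL}, choose $g$ with $I(g)<s$ and $\Psi(g)\ge H(s)-\delta$. By equicontinuity, choose a finite $S\subset Q$ such that $\|g'-g\|_Q\le\|g'-g\|_S+\delta$ for all $g'\in K_{s_0}$. Then
\begin{equation}\label{close}
\dist(z,K_{s_0})\le\delta\ \text{ and }\ \|z-g\|_S\le2\delta\quad\Longrightarrow\quad\Psi(z)\ge H(s)-11\delta,
\end{equation}
because the two conditions give $\|z-g\|_Q\le5\delta$.

Second, if $m'\not\supseteq m^*$, then (\textbf{B1}) and $\kappa_n=o(n)$ give
\[
\big(\widehat C(m')-\widehat C(m^*)\big)/n\longrightarrow\min_{\Theta(m')}\phi-\phi(\theta^*)>0\quad a.s.
\]
Put $T_n^*=\max_{m\in\M^+}T_n(m)/(|m|-|m^*|)$. Almost surely, for all large $n$,
\begin{equation}\label{sel}
T_n^*<\kappa_n\ \Longrightarrow\ \widehat m=m^*,\qquad\qquad T_n^*>\kappa_n\ \Longrightarrow\ \widehat m\ne m^*.
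\end{equation}

\subsection{Proof of Proposition \ref{const} and Theorem \ref{weak}}

Assume the weak form of (\textbf{B2}). Let $\overline p(y)$ and $\underline p(y)$ be the upper and lower limits, as $n\to\infty$, of $P(T_n>yn^{1-\gamma})$. Fix $0<s<s_0$ and $\delta>0$. For $x\ge1$, take $N=n$ and $\eps=x/n$, so that $n\eps^\gamma=x^\gamma n^{1-\gamma}\ge v_n$. Lemmas \ref{upper} and \ref{local} give
\[
\overline p\big(x^\gamma(H(s)+3\delta)\big)\le Ce^{-sx},
\]
with $C$ independent of $x$. Next combine Lemma \ref{lower} for $k=0$, Lemma \ref{upper} at level $s_0$, (\ref{close}) and Lemma \ref{local}. For large $x$,
\[
\underline p\big(x^\gamma(H(s)-13\delta)\big)\ge e^{-sx}-Ce^{-s_0x}\ge\tfrac12e^{-sx}.
\]
Letting $x\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{tail}
\lim_{y\to\infty}y^{-1/\gamma}\log\overline p(y)=\lim_{y\to\infty}y^{-1/\gamma}\log\underline p(y)=-\big(H(s)/s^\gamma\big)^{-1/\gamma}.
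\end{equation}
When $H(s)=0$, the common value is $-\infty$ and only the upper bound is needed.

The left side of (\ref{tail}) does not involve $s$, so $H(s)/s^\gamma$ is constant on $(0,s_0)$. The function $H$ does not depend on $\widehat\Phi_n$, and (\textbf{B2}) always holds for the choice $\widehat\Phi_n=\Phi_n$. This proves Proposition \ref{const}.

Since $\M^+$ is finite, (\ref{tail}) also holds for $T_n^*$, with limit $-(c^*)^{-1/\gamma}$. In particular, $T_n^*/n^{1-\gamma}$ is bounded in probability. If $c^*>0$, then $\liminf_nP(T_n^*>yn^{1-\gamma})>0$ for every $y$. The three assertions of the theorem now follow from (\ref{sel}). For the second, use a subsequence along which $\kappa_n/n^{1-\gamma}$ is bounded. \fin

\subsection{Proof of Theorem \ref{strong}}

By (\ref{sel}), it is enough to prove (\ref{lil}). Fix $0<s<s_0$, so that $H(s)=c_ms^\gamma$, and fix $\delta>0$.

\medskip\noindent
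(i) \emph{Upper bound.} Let $q>1$, $N_k=\lfloor q^k\rfloor$ and $\eps_k=q\log k/(sN_k)$. For large $k$ and $N_k\le n<N_{k+1}$,
\[
1\le\frac{n\eps_k^\gamma}{b_n}=\Big(\frac{n\eps_k}{\log\log n}\Big)^\gamma\le\Big(\frac{q^2}s\Big)^\gamma+o(1).
\]
Apply Lemmas \ref{upper} and \ref{local} with $(N,\eps)=(N_k,\eps_k)$. The exceptional probabilities are $O(k^{-q})$, hence summable, and $e_n\to0$ a.s. So, almost surely, $T_n\le n\eps_k^\gamma(H(s)+3\delta)$ throughout the $k$th block for all large $k$. Thus
\[
\limsup_nT_n/b_n\le q^{2\gamma}(c_m+3\delta s^{-\gamma})\quad a.s.
\]
Let $q\downarrow1$ and $\delta\downarrow0$.

\medskip\noindent
(ii) \emph{Lower bound.} Take $g$ and $S$ as in (\ref{close}), and take $\eta$ and $(\Omega_n)$ from Lemma \ref{lower}. Choose $\lambda$, and then an integer $q\ge\max(2,1/\eta)$, so that
\begin{equation}\label{choice}
\frac{2s}\lambda+\frac{|\Lambda(\pm\lambda\delta_u)|}{\lambda q}<\delta\qquad(u\in S).
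\end{equation}
Put $N_k=q^k$ and $\eps_k=\log k/(sN_k)$. The event
\[
A_k=\big\{\|Z^{\eps_k}_{N_{k-1},N_k}-g\|_S\le\delta\big\}\cup\Omega^c_{N_{k-1}}\cup\Omega^c_{N_k}
\]
belongs to $\F_{N_k}$. By Lemma \ref{lower}, $P(A_k|\F_{N_{k-1}})\ge1/k$ for large $k$. These conditional probabilities have a divergent sum, so L\'evy's conditional Borel--Cantelli lemma shows that $A_k$ occurs infinitely often a.s. As $(\Omega_n)$ is eventual,
\begin{equation}\label{io}
\|Z^{\eps_k}_{N_{k-1},N_k}-g\|_S\le\delta\quad\text{for infinitely many }k,\quad a.s.
\end{equation}
To control the first $N_{k-1}$ terms, use (\ref{ville}) with $\mu=\pm\lambda\delta_u$ and $y=2\log k$. By Borel--Cantelli, (\ref{maker}) and (\ref{choice}),
\[
\limsup_k\ \pm\frac1{N_k\eps_k}\sum_{t\le N_{k-1}}\zeta_t^{\eps_k}(u)\le\frac{2s}\lambda+\frac{\Lambda(\pm\lambda\delta_u)}{\lambda q}<\delta\quad a.s.\qquad(u\in S).
\]
With (\ref{io}), this gives $\|Z_{N_k}^{\eps_k}-g\|_S\le2\delta$ infinitely often.

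The numbers $e^{-s_0N_k\eps_k}=k^{-s_0/s}$ are summable, and $N_k\eps_k^\gamma/b_{N_k}\to s^{-\gamma}>1$. Lemmas \ref{upper} and \ref{local} therefore show that, a.s.\ for all large $k$,
\[
\dist(Z_{N_k}^{\eps_k},K_{s_0})\le\delta,\qquad T_{N_k}\ge N_k\eps_k^\gamma\big(\Psi(Z_{N_k}^{\eps_k})-\delta\big).
\]
By (\ref{close}), $\limsup_nT_n/b_n\ge s^{-\gamma}(H(s)-12\delta)$ a.s. Letting $\delta\downarrow0$ completes the proof. \fin

\subsection{Proof of Proposition \ref{reg}}\label{pfreg}

\noindent 1. We have $\|\Delta^\eps\|_Q\le\sqrt\eps L$. Put $\zeta^\eps=\Delta^\eps\one\{\sqrt\eps L\le1\}$. Then
\[
\eps^{-1}\|\Delta^\eps-\zeta^\eps\|_Q\le L^2\one\{\sqrt\eps L>1\}\dto0 .
\]
On a cube of side $r$, the oscillation of $\zeta^\eps$ is at most $\min(2,\sqrt\eps Lr)$. So (\ref{osc}) holds with $\alpha=1$ and $W_\lambda=e^{2\lambda}\E_{-1}L^2$.

The displayed bound and the assumed expansion give the first limit in (\ref{lim}), with $D(u)=\frac12u^TFu$. Moreover, $\mu(\zeta^\eps)/\sqrt\eps\to\bar\mu^T\dot\varphi$ a.s., and $|\mu(\zeta^\eps)|\le\|\mu\|_1\min(1,\sqrt\eps L)$. Conditional dominated convergence gives the second limit, with
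\[
\Lambda(\mu)=\mu(D)+\tfrac12\bar\mu^TG\bar\mu .
\]
If $I(g)<\infty$, then $\mu(g-D)=0$ whenever $G^{1/2}\bar\mu=0$. It follows that $K_s$ consists of the functions
\[
g(u)=\tfrac12u^TFu+z^TG^{1/2}u,\qquad\|z\|_2^2\le2s .
\]
For small $s$, the set $\{g\le0\}$ lies inside $[-1,1]^d$. The two infima in $\Psi(g)$ may then be taken over $\R^{m^*}$ and over the cone $\{u\in\R^m:u_i\ge0\ (i\in\mathcal J)\}=\R^{m^*}\oplus\mathcal C_m$. Since $g(v+u)=g(v)+g(u)$ for $v\in\R^{m^*}$ and $u\in\mathcal C_m$,
\[
\Psi(g)=-\inf_{\mathcal C_m}g=\max_{u\in\mathcal C_m\setminus\{0\}}\frac{\min(z^TG^{1/2}u,0)^2}{2u^TFu}.
\]
Maximizing over $z$ gives (\ref{creg}).

\medskip\noindent
2. Assumption (\textbf{A2}) of Kengne (2022) provides a continuous $\varphi_0$ with an integrable envelope, the uniqueness of the minimizer, and $\|R_n\|_{\Theta(m)}=o(n)$ a.s. With Remark \ref{rem}, this is (\textbf{B1}).

Under (\textbf{A3}) and (\textbf{A4}), $\varphi_0$ is twice continuously differentiable, its gradient has a square integrable envelope, its Hessian has an integrable envelope, and $\E_{-1}\dot\varphi=0$. Taylor's formula and conditional dominated convergence give the hypotheses of part 1, with $F_0=\E_{-1}[\partial^2\varphi_0(\theta^*)/\partial\theta\partial\theta^T]$. The matrix $F$ is invertible by (\textbf{A4}) and is the Hessian of $\phi$ at an interior minimum, so it is positive definite. By (\textbf{A3}), so is $G$. Hence $c_m>0$.

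Finally, on a small ball around $\theta^*$,
\[
|R_n(\theta)-R_n(\theta^*)|\le\|\theta-\theta^*\|\sum_{t\le n}\sup_{\Theta(m)}\Big\|\frac{\partial(\widehat\varphi_t-\varphi_t)}{\partial\theta}\Big\|_1 .
\]
The two versions of (\textbf{A3}) state that this sum is $o(\sqrt{nv_n})$: in probability for $v_n=1$, and almost surely for $v_n=\log\log n$. Since $\sqrt{nv_n}\,\|\theta-\theta^*\|\le v_n+n\rho(\theta-\theta^*)$, (\textbf{B2}) follows. \fin

\begin{thebibliography}{99}\small
\bibitem{a94} Arcones, M. A. (1994). Some strong limit theorems for M-estimators. {\it Stochastic Process. Appl.} 53, 241--268.
\bibitem{a97} Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. {\it Electron. J. Probab.} 2, no. 5.
\bibitem{bkk} Bardet, J.-M., Kamila, K. and Kengne, W. (2020). Consistent model selection criteria and goodness-of-fit test for common time series models. {\it Electron. J. Stat.} 14, 2009--2052.
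\bibitem{ch} Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.} 21, 520--533.
\bibitem{dm} Deheuvels, P. and Mason, D. M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. {\it Ann. Probab.} 18, 1693--1722.
\bibitem{dz} Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{dka} Diop, M. L. and Kengne, W. (2022a). Inference and model selection in general causal time series with exogenous covariates. arXiv:2102.02870.
\bibitem{dkb} Diop, M. L. and Kengne, W. (2022b). Consistent model selection procedure for general integer-valued time series. arXiv:2002.08789.
\bibitem{gv} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. {\it IEEE Trans. Inform. Theory} 59, 1115--1128.
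\bibitem{ghh} Gr{\o}nneberg, S., Hermansen, G. and Hjort, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.
\bibitem{hq} Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. {\it J. Roy. Statist. Soc. B} 41, 190--195.
\bibitem{k21} Kengne, W. (2021). Strong consistent model selection for general causal time series. arXiv:2008.08778.
\bibitem{k22} Kengne, W. (2022). Some asymptotic results for time series model selection. arXiv:2201.13273.
\bibitem{kp} Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.
\bibitem{lee} Lee, M.-J. (1989). Mode regression. {\it J. Econometrics} 42, 337--349.
\bibitem{llss} Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. {\it Ann. Statist.} 49, 1656--1678.
\bibitem{mak} Maker, P. T. (1940). The ergodic theorem for a sequence of functions. {\it Duke Math. J.} 6, 27--30.
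\bibitem{mt} McQuarrie, A. D. R. and Tsai, C.-L. (1998). {\it Regression and Time Series Model Selection}. World Scientific.
\bibitem{men} Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\bibitem{ng} Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.
\bibitem{nwg} Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.
\bibitem{os} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. {\it Ann. Probab.} 15, 897--919.
\bibitem{pu} Puhalskii, A. (1994). The method of stochastic exponentials for large deviations. {\it Stochastic Process. Appl.} 54, 45--70.
\bibitem{so} Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. {\it Ann. Statist.} 46, 344--369.
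\bibitem{sw} Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. {\it J. Econometrics} 71, 207--225.
\bibitem{vdg} van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem{vh} van Handel, R. (2011). On the minimal penalty for Markov order estimation. {\it Probab. Theory Related Fields} 150, 709--738.
\bibitem{wz} Wu, Y. and Zen, M.-M. (1999). A strongly consistent information criterion for linear model selection based on M-estimation. {\it Probab. Theory Related Fields} 113, 599--625.
\end{thebibliography}

\end{document}
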